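# SPARSE NULL VECTORS AND COEFFICIENT-INDEPENDENT CONVERGENCE OF MULTILEVEL AND SCHWARZ METHODS FOR HERMITIAN SEMIDEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an $m\times n$ matrix whose rows are nonzero and include those of the identity, and consider all matrices $G^HWG$ with $W$ diagonal and nonnegative. For each singular member of this family, multiply its nullity by the least number of nonzero entries of $Gx$ over its null vectors $x\ne0$. Let $\beta$ be the largest such product. It is shown that every member has a V-cycle that contracts the energy seminorm by a factor $1/2$ and costs $O(\beta\log^7 2m)$ exact arithmetic operations, not counting setup. No sign condition, mesh or bound on $W$ is assumed. Conversely, additive and multiplicative Schwarz methods with explicitly stored correction vectors need size at least $\beta$ to converge at any rate independent of $W$, and this is sharp up to the same logarithmic factor. As applications, nearly linear cost is obtained for every totally unimodular $G$, and a superlinear lower bound is proved for such Schwarz methods for the three-dimensional discrete curl with arbitrary edge and face weights.

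**Key words.** Hermitian semidefinite systems, stationary iterative methods, energy seminorm, algebraic Schwarz methods, multilevel methods, sparse null vectors

**AMS subject classifications.** 65F10, 65F08, 65N55, 05B35.

## 1. Introduction.

Our subject is a consistent linear system

$$Ax=b,\qquad A=G^HWG, \tag{1.1}$$

in which $G\in\mathbb C^{m\times n}$ is fixed and $W$ is diagonal and nonnegative. Every Hermitian positive semidefinite matrix can be written in this way. Typically $G$ describes a mesh or a network, while $W$ holds material coefficients or the scalings of an interior point method.

We assume throughout that the rows $g_1,\dots,g_m$ of $G$ are nonzero and include the $n$ rows of the identity. The latter can always be appended with weight zero. We write $\mathcal A(G)$ for the family of all matrices in (1.1), which is thus closed under adding nonnegative diagonal matrices.

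A stationary method for (1.1) has the form

$$x^{k+1}=Hx^k+\widetilde Mb,\qquad H=I-\widetilde MA. \tag{1.2}$$

Put $\|x\|_A=(x^HAx)^{1/2}$, and let $\|H\|_A$ be the induced operator seminorm. Frommer, Nabben and Szyld [7, Theorem 2.2] showed that if $\|H\|_A<1$, then (1.2) converges to a solution from every starting vector. They verified this condition for a wide range of Schwarz methods.

These results do not say how far below one $\|H\|_A$ can be brought at a given cost. We ask for which $G$ one can have $\|H\|_A\le1/2$ for *every* $W$, with an $\widetilde M$ that is cheap to apply. We show that it is enough to inspect the singular members of the family. Their null spaces are the spaces

$$N(D)=\{x\in\mathbb C^n:\ g_ex=0\text{ for all }e\in D\},\qquad D\subseteq\{1,\dots,m\}.$$

**Definition 1.1.** *The size $|x|_G$ of a vector is the number of nonzero entries of $Gx$. The size of a list of vectors is the sum of their sizes. We put*

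$$\beta=\beta(G)=\max_{D:\,N(D)\ne\{0\}}\Big(\dim N(D)\cdot\min_{0\ne x\in N(D)}|x|_G\Big).$$

Thus a null space of dimension $k\ge1$ contains a nonzero vector of size at most $\beta/k$. The number $\beta$ depends only on which sets of rows of $G$ are linearly dependent. It contains no information on angles or eigenvalues.

Nevertheless, we prove that every member of $\mathcal A(G)$ has a V-cycle with $\|H\|_A\le1/2$ and cost $O(\beta\log^72m)$. Cost means the number of exact arithmetic operations needed to apply $\widetilde M$ after setup. We also prove that, up to this logarithmic factor, $\beta$ is the least size of the correction vectors with which Schwarz methods can converge at some rate independent of $W$.

Section 2 contains the construction of the V-cycle, followed by a comparison with earlier work. In Section 3 we prove the characterization for Schwarz methods and estimate $\beta$ for several classes of matrices. Section 4 gives conclusions.

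## 2. The fundamental result.

We write $X\preceq Y$ if $Y-X$ is Hermitian positive semidefinite. The symbol $\log$ denotes the logarithm to base 2, and $C$ denotes an absolute constant. We begin with an elementary property of $\beta$.

**Lemma 2.1.** *Every $N(D)$ has a basis of size at most $\beta(1+\ln n)$. In particular, $m\le\beta(1+\ln n)$.*

*Proof.* If $\dim N(D)=k\ge1$, choose a nonzero $x\in N(D)$ of size at most $\beta/k$ and a row with $g_ex\ne0$. Then $N(D)=\mathrm{span}(x)\oplus N(D\cup\{e\})$, and we repeat. For the last assertion take $D=\emptyset$: every row is nonzero on some basis vector. ∎

**Theorem 2.2.** *Let the rows of $G\in\mathbb C^{m\times n}$ be nonzero and include those of the identity. For every nonzero $A\in\mathcal A(G)$ there is a Hermitian positive definite $\widetilde M$ such that*

*(i) $\|I-\widetilde MA\|_A\le1/2$;*

*(ii) the map $r\mapsto\widetilde Mr$ is a V-cycle which, once its data have been computed, takes at most $C\beta\log^7(2m)$ arithmetic operations.*

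*In particular, for $b\in\mathrm{Range}(A)$ the iteration (1.2) converges to a solution of (1.1) from every $x^0$.*

The proof has two parts. Sparse null vectors yield a smoother that removes all but a small fraction of the error modes. Whatever the remaining modes are, they can then be treated accurately by a problem with half as many rows.

The coarse problems use the rows of $G$ with new weights, where an infinite weight stands for a constraint. For $w\in[0,\infty]^m$, call row $e$ *active* if $0<w_e<\infty$, and put

$$N_w=N(\{e:w_e=\infty\}),\qquad A_w=\sum_{e\text{ active}}w_e\,g_e^Hg_e.$$

We call $w$ a *level* if $A_w$ is positive definite on $N_w$. The dimension of $N_w$ is then at most the number of active rows. The solution operator of the level is $K_w=ZZ^H$, where the columns of $Z$ form an $A_w$-orthonormal basis of $N_w$. It satisfies

$$K_wA_wx=x\quad(x\in N_w),\qquad K_wA_wK_w=K_w. \tag{2.1}$$

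We need a subset selection bound of a known type; cf. [1], [8]. We give a short proof by the barrier method of Batson, Spielman and Srivastava [3].

**Lemma 2.3.** *Let $y_1,\dots,y_s\in\mathbb C^r$ satisfy $\sum_ey_ey_e^H=I$, and let $q\ge1$ be an integer with $r+q-1\le s$. There is a set $D$ of $r+q-1$ indices such that*

$$\sum_{e\in D}y_ey_e^H\succeq\Big(\frac q{s+1}\Big)^2I.$$

*Proof.* We may assume $r\ge1$. Put $\varphi=q/2$. We remove indices one at a time. If $Y$ is the sum over the remaining indices, we maintain a number $\ell>0$ with

$$\lambda_{\min}(Y)>\ell,\qquad \ell\,\mathrm{tr}(Y-\ell I)^{-1}\le\varphi. \tag{2.2}$$

Initially $Y=I$ and $\ell=\varphi/(r+\varphi)$.

Suppose that $d\ge r+q$ indices remain. Put

$$\vartheta=d-r-\varphi>0,\quad \ell'=\frac{\vartheta\,\ell}{\vartheta+1},\quad R=(Y-\ell'I)^{-1},\quad\alpha=\mathrm{tr}(YR^2).$$

Summing over the remaining indices gives

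$$\sum_ey_e^HR^2y_e=\alpha,\qquad\sum_e(1-y_e^HRy_e)=d-r-\ell'\,\mathrm{tr}R\ge\vartheta.$$

Hence some $e$ satisfies $\vartheta\,y_e^HR^2y_e\le\alpha(1-y_e^HRy_e)$. This forces $y_e^HRy_e<1$, so $Y'=Y-y_ey_e^H$ has $\lambda_{\min}(Y')>\ell'$. By the Sherman–Morrison formula,

$$\ell'\,\mathrm{tr}(Y'-\ell'I)^{-1}\le\ell'\,\mathrm{tr}R+\frac{\ell'\alpha}{\vartheta}=\ell'\,\mathrm{tr}R+(\ell-\ell')\alpha\le\varphi.$$

The last step holds because $z\mapsto z\,\mathrm{tr}(Y-zI)^{-1}$ is convex on $[0,\ell]$ and has derivative $\alpha$ at $\ell'$. So (2.2) is preserved.

The factors $\vartheta/(\vartheta+1)$ telescope. When $r+q-1$ indices remain,

$$\ell=\frac{\varphi}{r+\varphi}\cdot\frac{q-\varphi}{s+1-r-\varphi}\ge\frac{q^2}{(s+1)^2}.\qquad∎$$

The next lemma turns the existence of sparse null vectors into an estimate of angles.

**Lemma 2.4.** *Let $w$ be a level with $s$ active rows. Let $U\subseteq N_w$ be a subspace of dimension $k\ge1$, and let $P_U$ be the $A_w$-orthogonal projection of $N_w$ onto $U$. There is a nonzero $v\in N_w$ with*

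$$|v|_G\le\frac{2\beta}k,\qquad\|P_Uv\|_{A_w}^2\ge\frac{k^2}{17s^2}\,\|v\|_{A_w}^2.$$

*Proof.* Let the columns of $Z$ be an $A_w$-orthonormal basis of the orthogonal complement $U^\perp$ of $U$ in $N_w$. Apply Lemma 2.3 to $y_e=\sqrt{w_e}\,Z^Hg_e^H$, for $e$ active, with $r=\dim N_w-k$ and $q=\lceil k/2\rceil$.

For the resulting set $D$, the space $N_w\cap N(D)$ is one of the null spaces in Definition 1.1. Its dimension is at least $k-q+1\ge k/2$. It therefore contains a nonzero $v$ of size at most $2\beta/k$.

Write $v=u+z$ with $u\in U$ and $z\in U^\perp$. Since $g_ev=0$ for $e\in D$,

$$\Big(\frac q{s+1}\Big)^2\|z\|_{A_w}^2\le\sum_{e\in D}w_e|g_ez|^2=\sum_{e\in D}w_e|g_eu|^2\le\|u\|_{A_w}^2.$$

Now $(s+1)/q\le4s/k$ and $k\le s$, so $\|v\|_{A_w}^2\le17(s/k)^2\|u\|_{A_w}^2$. ∎

Our smoothers are multiplicative Schwarz sweeps. Given nonzero $v_1,\dots,v_p\in N_w$ and $r\in\mathbb C^n$, start from $x=0$ and perform

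$$x\leftarrow x+v_i\,\frac{v_i^H(r-A_wx)}{v_i^HA_wv_i},\qquad i=1,\dots,p. \tag{2.3}$$

The result is $Br$ with $B=\Phi T^{-1}\Phi^H$, where $\Phi=[v_1,\dots,v_p]$ and $T$ is the lower triangular part of $\Phi^HA_w\Phi$, including the diagonal. The reverse sweep gives $B^Hr$.

The error propagation matrix is

$$E=I-BA_w=(I-P_p)\cdots(I-P_1),\qquad P_i=\frac{v_iv_i^HA_w}{v_i^HA_wv_i}.$$

It maps $N_w$ into itself with norm at most one, so $EK_wE^H\preceq K_w$. The square of its Frobenius norm as an operator on $N_w$ is

$$t(E)=\mathrm{tr}(A_wEK_wE^H).$$

**Lemma 2.5.** *Let $w$ be a level with $s$ active rows, and let $\delta s\ge2$. There is a list of vectors in $N_w$, of size at most $1088\beta/\delta^2$, whose sweep satisfies $t(E)\le\delta s$.*

*Proof.* Start with the empty list, and append vectors as long as $t=t(E)>\delta s$. Let $E^*$ be the adjoint of $E$ on $N_w$ in the $A_w$ inner product, and let $1\ge\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $EE^*$.

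With $k_0=\lfloor t/2\rfloor\ge t/4$ we have

$$\sum_{k>k_0}\lambda_k\ge\frac t2,\qquad\sum_{k>k_0}k^{-3}\le\frac8{t^2}.$$

Hence $\lambda_kk^3\ge t^3/16$ for some $k$. Apply Lemma 2.4 to the span of the first $k$ eigenvectors, and append the resulting vector $v$. The new value $t'$ satisfies

$$1\ge t-t'=\frac{\|E^*v\|_{A_w}^2}{\|v\|_{A_w}^2}\ge\frac{\lambda_kk^2}{17s^2}\ge\frac{t^3}{272\,ks^2}.$$

In particular the process terminates. Moreover,

$$|v|_G\le\frac{2\beta}k\le544\,\beta s^2\,\frac{t-t'}{t^3}\le544\,\beta s^2\int_{t'}^tz^{-3}\,dz.$$

Each $t'$ is at least $\delta s-1\ge\delta s/2$, so the integrals add up to at most $2/(\delta s)^2$. ∎

We now construct the coarse level. The idea of deleting and contracting at random, while preserving the inverse in expectation, is taken from the work of Li and Schild [15] on graphs.

We use the matrix Freedman inequality [20, Theorem 1.2] in the following form. Let $Y_0,\dots,Y_J$ be a martingale of Hermitian $n\times n$ matrices with increments $\Delta_i$. Suppose that always $\|\Delta_i\|_2\le R$ and $\sum_i\mathbb E_{i-1}\Delta_i^2\preceq\nu I$, where $\mathbb E_{i-1}$ denotes expectation given the past. Then

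$$\mathbb P\big(\|Y_J-Y_0\|_2\ge\varepsilon\big)\le2n\exp\Big(-\frac{\varepsilon^2/2}{\nu+R\varepsilon/3}\Big). \tag{2.4}$$

**Lemma 2.6.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/(5000\ln(16n))$. Let $w$ be a level with $s\ge2$ active rows, and let $E$ come from a sweep on this level with $t(E)\le\delta s$. There is a level $w'$ with at most $s/2$ active rows such that $N_{w'}\subseteq N_w$, $K_{w'}\preceq2^{4s}K_w$, and*

$$-\varepsilon K_w\preceq E(K_{w'}-K_w)E^H\preceq\varepsilon K_w. \tag{2.5}$$

*Proof.* We first describe the change of a single weight. Let $\hat w$ be a level with solution operator $K$. For an active row put

$$u_e=\sqrt{\hat w_e}\,Kg_e^H,\qquad\tau_e=\hat w_e\,g_eKg_e^H\in[0,1],\qquad\sigma_e=\frac1{\max(\tau_e,1-\tau_e)}\le2.$$

By (2.1), $\sum_eu_eu_e^H=K$. For $\xi=\pm\sigma_e$, multiply $\hat w_e$ by

$$\frac{1-\xi(1-\tau_e)}{1+\xi\tau_e}\in[0,\infty]. \tag{2.6}$$

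We claim that this gives a level with solution operator $K+\xi u_eu_e^H$. If the factor is finite, write it as $1+h$. Then $1+h\tau_e=1/(1+\xi\tau_e)>0$, which preserves definiteness, and the Sherman–Morrison formula gives the claim. If it is infinite, then $\xi=-1/\tau_e$, and $K-u_eu_e^H/\tau_e$ is the solution operator under the additional constraint $g_ex=0$.

For at least one of the two signs the factor (2.6) is $0$ or $\infty$, so that row $e$ ceases to be active. Also $u_eu_e^H\preceq\tau_eK$ and $\sigma_e\tau_e\le1$. Hence the new solution operator is at most $2K$.

We apply these changes at random, starting from $w$. Keep $Q=A_w^{1/2}E$ fixed, and let $Y=QKQ^H$ for the current $K$. The initial value satisfies $Y_0\preceq I$ and $\mathrm{tr}\,Y_0\le\delta s$.

If $\hat s$ rows are currently active, at least half of them satisfy $\|Qu_e\|_2^2\le2\,\mathrm{tr}\,Y/\hat s$. Choose one of these uniformly, and choose the sign of $\xi$ by a fair coin. Stop as soon as one of the following holds:

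(a) $\hat s\le s/2$;

(b) $\mathrm{tr}\,Y>4\delta s$;

(c) $\|Y-Y_0\|_2>\varepsilon$;

(d) $4s$ steps have been taken.

The stopped process $Y$ is a martingale of positive semidefinite matrices. By Markov's inequality, (b) has probability at most $1/4$.

Each step deactivates a row with probability at least $1/2$, and at most $\lceil s/2\rceil\le2s/3$ rows are deactivated. The expected number of steps is therefore at most $4s/3$, and (d) has probability at most $1/3$.

Before stopping, the chosen vector $y=Qu_e$ satisfies $\|y\|_2^2\le16\delta$, and the conditional expectation of $yy^H$ is at most $(4/s)Y\preceq(8/s)I$. The increment $\Delta=\xi yy^H$ thus has norm at most $32\delta$, and the conditional expectation of $\Delta^2$ is at most $(512\delta/s)I$. By (2.4) with $R=32\delta$ and $\nu=2048\delta$, the probability of (c) is at most

$$2n\exp\big(-\varepsilon^2/(5000\delta)\big)=1/8.$$

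With probability at least $7/24$, none of (b)–(d) occurs, so (a) holds. Let $w'$ be such an outcome. The Hermitian matrix $X=E(K_{w'}-K_w)E^H$ has range in $N_w$. By (2.1),

$$X=K_wA_wXA_wK_w=K_wA_w^{1/2}(Y-Y_0)A_w^{1/2}K_w,$$

and (2.5) follows. ∎

*Proof of Theorem 2.2.* Let $\lambda$ be the smallest positive eigenvalue of $A$. The matrix $A_0=A+(\lambda/2)I$ belongs to $\mathcal A(G)$ and defines a level with $K_0=A_0^{-1}$. Put $\varepsilon=1/(5\log2m)$, and take $\delta$ as in Lemma 2.6, so that $1/\delta=O(\log^32m)$.

As long as level $j$ has at least $2/\delta$ active rows, construct $B_j$ and $E_j$ by Lemma 2.5, and then level $j+1$ by Lemma 2.6. We write $A_j$, $N_j$, $K_j$ for the data of level $j$. The process ends at a level $L\le\log m$.

Set $\widetilde M_L=K_L$. For $j<L$, let $\widetilde M_jr$ be the result of

$$x=B_j^Hr,\qquad x\leftarrow x+\widetilde M_{j+1}(r-A_jx),\qquad x\leftarrow x+B_j(r-A_jx).$$

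This is a V-cycle, and

$$\widetilde M_j=B_j+B_j^H-B_jA_jB_j^H+E_j\widetilde M_{j+1}E_j^H.$$

Since $K_jA_jB_j^H=B_j^H$, the first three terms add up to $K_j-E_jK_jE_j^H$. Therefore

$$\widetilde M_j-K_j=E_j(\widetilde M_{j+1}-K_{j+1})E_j^H+E_j(K_{j+1}-K_j)E_j^H. \tag{2.7}$$

By (2.5), $E_jK_{j+1}E_j^H\preceq(1+\varepsilon)K_j$. Induction in (2.7) now gives

$$\pm(\widetilde M_j-K_j)\preceq\big((1+\varepsilon)^{L-j}-1\big)K_j.$$

As $e^{1/5}-1<1/4$, the matrix $\widetilde M=\widetilde M_0$ satisfies $\frac34A_0^{-1}\preceq\widetilde M\preceq\frac54A_0^{-1}$.

On $\mathrm{Range}(A)$ the eigenvalues of $A^{1/2}A_0^{-1}A^{1/2}$ lie in $[2/3,1]$, so those of $A^{1/2}\widetilde MA^{1/2}$ lie in $[1/2,5/4]$. This proves (i). Convergence follows from [7, Theorem 2.2].

For (ii), store each $x$ as $Gx$, and represent each right-hand side by a vector $f\in\mathbb C^m$ with $r=G^Hf$. The identity rows of $G$ provide the input and the output. Let $W_j$ be the diagonal matrix of the active weights of level $j$, with zeros elsewhere. Then $r-A_jx$ is represented by $f-W_jGx$, and

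$$v^H(r-A_jx)=(Gv)^H(f-W_jGx).$$

A step (2.3) therefore takes $O(|v_i|_G)$ operations, and no product with $G$ is formed. Each level $j<L$ costs $O(m+\beta/\delta^2)$. The last level costs $O(m/\delta)$, because $\dim N_L<2/\delta$. By Lemma 2.1 the total is $O(\beta\log^72m)$. ∎

**Remark 2.7.** The proof describes a randomized setup. It uses an expected polynomial number of dense matrix computations, and of calls to a routine that returns a nonzero vector of size at most $\beta/\dim N(D)$ in a given $N(D)$. Any upper bound may replace $\beta$ here. Such a routine runs in polynomial time for the classes in Theorem 3.5 below. In general, finding a sparsest null vector is NP-hard [4], and we make no claim of a fast setup.

That null spaces matter for robustness goes back to Schöberl [16] and to Lee, Wu, Xu and Zikatanov [14]. They treat a one-parameter family tending to a singular matrix, and obtain rates independent of the parameter when the limiting null space splits into local pieces. Uniformity in the dimension requires further stability estimates there. Theorem 2.2 lets all $m$ weights vary independently and assumes no such estimate.

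Spectral coarse spaces [19] give two-level methods that are robust for general element matrices, but the coarse dimension depends on the coefficients. The multilevel bound in [2, Theorem 3.11] grows exponentially with the number of levels. The factor $G$ is also the starting point of the recent multilevel method [10].

Nearly linear cost is known for diagonally dominant matrices [18], for symmetric M-matrices [5], and for block diagonally dominant matrices [11]. Chains of graph minors are used to solve Laplacian systems in [6]. On their own classes these methods give more than Theorem 2.2, notably a fast setup, and [11] also obtains linear cost per iteration. They rely on graph structure or diagonal dominance. In our proof that structure is replaced by Lemmas 2.4 and 2.5, which hold for every $G$.

## 3. Applications of the fundamental result.

We first show that $\beta$ governs the Schwarz methods studied in [7]. We then estimate it in concrete cases.

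### 3.1. Additive and multiplicative Schwarz.

For nonzero vectors $v_1,\dots,v_p$, put $P_i=v_i(v_i^HAv_i)^\dagger v_i^HA$. By a *Schwarz method* we mean an iteration with

$$H=I-\theta\sum_{i=1}^pP_i\quad(0<\theta\le1),\qquad\text{or}\qquad H=(I-P_p)\cdots(I-P_1).$$

Its size is $\sum_i|v_i|_G$.

**Definition 3.1.** *Let $\beta_S(G)$ be the least number $\kappa$ with the following property. There is a $\rho<1$ such that every nonzero $A\in\mathcal A(G)$ has a Schwarz method of size at most $\kappa$ with $\|H\|_A\le\rho$.*

The vectors may be adapted to $A$, and $\rho$ may depend on $G$ in any way. Only independence of the weights is required.

**Theorem 3.2.** *For $G$ as in Theorem 2.2,*

$$\beta(G)\le\beta_S(G)\le C\beta(G)\log^7(2m).$$

*Proof.* For the lower bound, let $\kappa$ and $\rho$ be as in Definition 3.1. Choose $A\in\mathcal A(G)$ whose null space $N$ attains the maximum in Definition 1.1. For $t>0$, take a method of size at most $\kappa$ for $A_t=A+tI$, with $\|H\|_{A_t}\le\rho$. Normalize its vectors $v_i(t)$ in the Euclidean norm. Since $p\le\kappa$, there is a sequence $t\to0$ along which $p$ is constant and each $v_i(t)$ tends to a unit vector $v_i$. The limit vectors have total size at most $\kappa$.

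Let $x\in N$ and $y=(I-H)^{-1}x$. Then $x=\sum_ix_i(t)$, where

$$x_i(t)=\theta P_iy\qquad\text{or}\qquad x_i(t)=P_i(I-P_{i-1})\cdots(I-P_1)y.$$

In both cases $x_i(t)$ is a multiple of $v_i(t)$, and

$$\|x_i(t)\|_A^2+t\|x_i(t)\|_2^2\le\|y\|_{A_t}^2\le\frac{t\|x\|_2^2}{(1-\rho)^2}.$$

So the $x_i(t)$ are bounded, and their limit points lie in $N\cap\mathrm{span}(v_i)$. It follows that those $v_i$ which belong to $N$ span $N$. There are at least $\dim N$ of them, whence $\kappa\ge\beta$.

For the upper bound we use the vectors from the proof of Theorem 2.2. Let $\Phi_j$ be the list on level $j<L$, and let $\Phi_L$ be an $A_L$-orthogonal basis of $N_L$. Together they have size $O(\beta\log^72m)$. For $r\in\mathbb C^n$ put

$$\zeta_j=\sum_{v\in\Phi_j}\frac{|v^Hr|}{\|v\|_{A_j}}.$$

Then $\|r\|_{K_L}\le\zeta_L$. A step (2.3) applies an orthogonal projection to $x$ and adds a vector of norm $|v^Hr|/\|v\|_{A_j}$. Hence

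$$\|r-E_j^Hr\|_{K_j}=\|B_j^Hr\|_{A_j}\le\zeta_j.$$

Using (2.5) and $K_{j+1}\preceq2^{4m}K_j$, we obtain

$$\begin{aligned}\|r\|_{K_j}&\le\zeta_j+\|E_j^Hr\|_{K_{j+1}}+\sqrt\varepsilon\,\|r\|_{K_j}\\&\le(1+4^m)\zeta_j+\|r\|_{K_{j+1}}+\sqrt\varepsilon\,\|r\|_{K_j}.\end{aligned}\tag{3.1}$$

For $v\in\Phi_j$ we have $vv^H/\|v\|_{A_j}^2\preceq K_j\preceq2^{4mj}A_0^{-1}$, and therefore $\|v\|_A\le4^{mj}\|v\|_{A_j}$.

Now enumerate all the vectors as $v_1,\dots,v_p$ and take $r=Ax$. Then $|v_i^Hr|=\|v_i\|_A\|P_ix\|_A$ and $\|r\|_{K_0}^2\ge\frac23\|x\|_A^2$. Iterating (3.1) gives

$$\|x\|_A\le c\sum_{i=1}^p\|P_ix\|_A,$$

with $c$ depending only on $m$. By the Cauchy–Schwarz inequality, the additive method with $\theta=1/p$ has $\|H\|_A\le1-(cp)^{-2}$. As $p$ is at most the size, this gives a bound below one that is independent of $W$. ∎

The rate just obtained is very poor. Combining the lower bound with Theorem 2.2 shows that even such a rate implies the existence of a fast method.

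**Corollary 3.3.** *Suppose that the nonzero members of $\mathcal A(G)$ have Schwarz methods of size at most $\kappa$ with $\|H\|_A\le\rho<1$, however close $\rho$ is to one. Then each of them has a V-cycle with $\|H\|_A\le1/2$ that costs $O(\kappa\log^72m)$ operations after setup.*

**Remark 3.4.** An exact solve on a subspace of dimension $d$ amounts to $d$ corrections along an $A$-orthogonal basis. The lower bound thus covers larger subdomains, if each is charged its dimension times the number of rows of $G$ that do not vanish on it. It is not a lower bound on the cost of methods that hold their vectors implicitly, such as sparse factorizations.

### 3.2. Families with and without sparse null vectors.

We now write $G=\begin{bmatrix}I\\F\end{bmatrix}$.

**Theorem 3.5.** *The following bounds hold, and by Theorem 2.2 they bound the cost of the V-cycle up to a factor $C\log^7(2m)$.*

*(i) If every row of $F$ has at most two nonzero entries, then $\beta\le2m$.*

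*(ii) If $F$ is totally unimodular, then $\beta\le Cm\log2m$.*

*(iii) If $F$ is an integer matrix whose subdeterminants are at most $\Delta\ge1$ in modulus, then $\beta\le C\Delta m\sqrt n\log2n$.*

*Proof.* Let $k=\dim N(D)\ge1$.

(i) The rows in $D$ with two nonzero entries define a graph on the unknowns. On each component a null vector is determined by one entry. So $N(D)$ has a basis with disjoint supports, and each row of $G$ is nonzero on at most two of its vectors.

For the other parts, note that $\mathrm{Range}(G)=\mathrm{Null}\,[F,-I]$. Thus $GN(D)$, without its zero coordinates in $D$, is the null space of the matrix $S$ obtained from $[F,-I]$ by deleting the columns in $D$.

(ii) The columns of $S$ form a regular matroid of nullity $k$. We prove that if such a matroid has at most $m$ elements, carrying nonnegative weights of total $\mu$, then it has a circuit of weight at most $3\gamma\mu/k$, where $\gamma=2\log m+5$. Unit weights give the assertion. Related distance bounds for codes are proved by decomposition in [9].

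Call a matroid *basic* if it is graphic, cographic, or a minor of $R_{10}$. For these, the bound $\gamma\mu/k$ holds:

- A minor of $R_{10}$ has $k\le5$.
- In the cographic case, some nonempty vertex cut has weight at most $2\mu/k$.
- In the graphic case, repeatedly delete bridges, merge edges in series while adding their weights, and delete edges heavier than the current $\mu/k$. This keeps $k\ge1$ and does not increase $\mu/k$. Apart from isolated vertices, the final graph has a loop or minimum degree at least three. It therefore has a cycle with at most $2\log m+2$ edges.

For a general regular matroid we use induction on the number of elements. By passing to the component with the least ratio $\mu/k$ and merging elements in series, we may assume that the matroid is connected and its dual is simple.

If it is not basic, Seymour's theorem [17], in the form given in [21, §11.3], expresses it as a 2-sum or 3-sum with one basic summand. Let $X$ be the set of elements coming from that summand. The restriction to $X$ is basic. With $\mathrm{rk}$ and $\mathrm{rk}^*$ the rank functions of the matroid and its dual, put $\chi=\mathrm{rk}(X)+\mathrm{rk}^*(X)-|X|$. Then either $\chi\le1$ and $|X|\ge2$, or $\chi\le2$ and $|X|\ge4$.

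Since the dual is simple and binary, $\mathrm{rk}^*(X)\ge\chi+1$. So $X$ has nullity $k_X=\mathrm{rk}^*(X)-\chi\ge1$, and deleting $X$ lowers the total nullity by $\mathrm{rk}^*(X)\le3k_X$. If $X$ has weight at most $3k_X\mu/k$, the basic case gives the required circuit. Otherwise deleting $X$ leaves positive nullity and lowers $\mu/k$, and the induction hypothesis applies.

(iii) If $k<4\Delta^2$, then $km\le2\Delta m\sqrt n$ and we are done. Otherwise remove dependent rows of $S$, choose a nonsingular square submatrix $S_0$ of maximal order, and write $S_0^{-1}S=[I,T]$ after permuting columns. Here $T$ has $k$ columns and at most $m$ rows. The case $S=0$ is trivial.

By [13], an integer matrix with $s$ rows and rank $s$, whose minors of order $s$ are at most $\Delta$ in modulus, has at most $\Delta^2(s^2+s)+1$ distinct columns. This bound applies to any $s$ rows of $[I,T]$. Indeed, their maximal minors have the form $a/\det S_0$ with integers $|a|\le\Delta$, and we may express their columns in a basis of the lattice that they generate.

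Take $s=\lfloor\sqrt k/(2\Delta)\rfloor$. Then on any $s$ or fewer rows, two columns of $T$ agree. We finish with a standard packing argument. Let $h$ be the least Hamming distance between two columns of $T$. Sampling $s$ rows independently gives $1\le k^2e^{-hs/m}$, so $h\le8\Delta m(\ln k)/\sqrt k$. Two columns at distance $h$ yield a nonzero null vector of $S$ with $h+2$ nonzero entries. ∎

In (i) and (iii) the proof exhibits the vector needed in Remark 2.7. In (ii) a shortest circuit can be found by linear programming. The matrices in (ii) and (iii) may be dense, and $A$ need not be diagonally dominant under any scaling. We know of no earlier cost bounds of this kind for these two classes.

Part (i) covers discrete gradients. Part (ii) covers discrete divergences in any dimension, since a cell–face incidence matrix is totally unimodular. The remaining operator of three-dimensional vector calculus behaves differently.

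**Theorem 3.6.** *Let $F$ be the discrete curl, that is, the face–edge incidence matrix, of the cubic grid $\{0,\dots,2q\}^3$, with $q\ge2$ even. If all edge and face weights may vary independently, then*

$$\beta_S(G)\ge\beta(G)\ge q^4/20\ge n^{4/3}/C.$$

*Proof.* There are fewer than $2^{q/2}$ binary vectors of length $q$ with at most $q/10$ ones. A random choice therefore gives a zero-one matrix $T$ of order $(q/2)\times q$ in which every set of at most $q/10$ columns is independent modulo 2, and hence over $\mathbb C$. Index its columns by $0\le i<q$ and its rows by $0\le j<q/2$.

Use coordinates $(z_1,z_2,z_3)$, and name each edge by its direction and its initial point. In the slab $0\le z_3\le2$, set all edge values to zero except:

(a) direction 3 at $(2i,z_2,0)$, for all $i$ and $z_2$;

(b) direction 1 at $(2i,2j,1)$ and $(2i,2j,2)$, whenever $T_{ji}=1$;

(c) direction 2 at $(z_1,2j,2)$, for all $j$ and $0<z_1<2q$.

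Require zero circulation on three groups of faces of the slab.

- The faces in the planes $z_1=2i$ with $0\le z_3\le1$. These give all edges (a) with the same $i$ a common value $a_i$.
- For $T_{ji}=1$, the two faces in the plane $z_2=2j$ with $2i\le z_1\le2i+1$. These give both edges (b) the value $-a_i$.
- The faces in the plane $z_3=2$ with $2j\le z_2\le2j+1$. These make the edges (c) carry the partial sums of $-\sum_iT_{ji}a_i$, and force the full sum to vanish.

The solutions thus correspond bijectively to the vectors $a\in\mathrm{Null}(T)$. They form a space of dimension at least $q/2$. A nonzero solution has more than $q/10$ nonzero values $a_i$, each on $2q+1$ edges, so its size exceeds $q^2/5$.

Repeat the construction in $q/2$ vertex-disjoint slabs, and set all other edges to zero. This gives a space $N(D)$ of dimension at least $q^2/4$ with the same bound on sizes. Finally $n=O(q^3)$, and Theorem 3.2 applies. ∎

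The encoding of general equations in structured ones is in the spirit of Kyng and Zhang [12]. They obtain reductions between classes of linear systems. Theorem 3.6 is an unconditional bound, but only for Schwarz methods.

## 4. Conclusions.

For the families $G^HWG$ considered here, a single property of the singular members decides how large coefficient-independent Schwarz methods must be, up to a factor $O(\log^72m)$. The property is that null spaces of large dimension contain sparse vectors. The same property yields, for every choice of weights, a V-cycle with contraction factor $1/2$ whose cost after setup is within that factor of the lower bound.

The coarse operators of this cycle are not Galerkin operators. We have not determined whether a Schwarz method in the sense of Section 3.1 can always attain the factor $1/2$ at comparable size. A setup of nearly linear cost and the effect of rounding errors also remain to be studied.

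## REFERENCES

[1] Haim Avron and Christos Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34:1464–1499, 2013.

[2] Peter Bastian, Robert Scheichl, Linus Seelinger, and Arne Strehlow. Multilevel spectral domain decomposition. arXiv:2106.06404, 2021.

[3] Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

[4] Thomas F. Coleman and Alex Pothen. The null space problem I. Complexity. *SIAM Journal on Algebraic and Discrete Methods*, 7:527–537, 1986.

[5] Samuel I. Daitch and Daniel A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. *Proceedings of STOC*, 2008.

[6] Sebastian Forster, Gramoz Goranci, Yang P. Liu, Richard Peng, Xiaorui Sun, and Mingquan Ye. Minor sparsifiers and the distributed Laplacian paradigm. *Proceedings of FOCS*, 2021.

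[7] Andreas Frommer, Reinhard Nabben, and Daniel B. Szyld. Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods. *SIAM Journal on Matrix Analysis and Applications*, 30:925–938, 2008.

[8] Arun Jambulapati and Aaron Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. *Proceedings of SODA*, 2021.

[9] Navin Kashyap. A decomposition theory for binary linear codes. *IEEE Transactions on Information Theory*, 54:3035–3058, 2008.

[10] O. A. Krzysik, B. S. Southworth, and G. A. Wimmer. A black-box, multilevel algebraic preconditioning framework for conforming finite elements. arXiv:2607.07485, 2026.

[11] Rasmus Kyng, Yin Tat Lee, Richard Peng, Sushant Sachdeva, and Daniel A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. *Proceedings of STOC*, 2016. arXiv:1512.01892.

[12] Rasmus Kyng and Peng Zhang. Hardness results for structured linear systems. *Proceedings of FOCS*, 2017.

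[13] Jon Lee, Joseph Paat, Ingo Stallknecht, and Luze Xu. Polynomial upper bounds on the number of differing columns of Δ-modular integer programs. *Mathematics of Operations Research*, 48:2267–2286, 2023.

[14] Young-Ju Lee, Jinbiao Wu, Jinchao Xu, and Ludmil Zikatanov. Robust subspace correction methods for nearly singular systems. *Mathematical Models and Methods in Applied Sciences*, 17:1937–1963, 2007.

[15] Huan Li and Aaron Schild. Spectral subspace sparsification. *Proceedings of FOCS*, 2018.

[16] Joachim Schöberl. Multigrid methods for a parameter dependent problem in primal variables. *Numerische Mathematik*, 84:97–119, 1999.

[17] Paul D. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[18] Daniel A. Spielman and Shang-Hua Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35:835–885, 2014.

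[19] Nicole Spillane, Victorita Dolean, Patrice Hauret, Frédéric Nataf, Clemens Pechstein, and Robert Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numerische Mathematik*, 126:741–770, 2014.

[20] Joel A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

[21] Klaus Truemper. *Matroid Decomposition*. Academic Press, Boston, 1992. Revised edition, 1998.
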